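# The Slowest Growth of Models for the Description Logic SHIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisfiable knowledge base in the description logic SHIQ may have only infinite models. We determine how slowly they can grow, where growth counts the elements obtained from the named ones by $n$ rounds of choosing witnesses. The optimal growth is always $\Theta(n^k\lambda^n)$ for an integer $k\ge0$ and a real algebraic number $\lambda\ge1$. Every such pair occurs, and the pair can be computed in exponential time when numbers are coded in binary. Without transitive roles, the same function gives the optimal growth of balls in the graph of a model, up to a constant factor when $\lambda>1$ and up to a factor $O(n)$ when $\lambda=1$.

## 1 Introduction

Description logics (DLs) that combine inverse roles with number restrictions lack the finite model property. Their knowledge bases are therefore usually divided into the unsatisfiable ones, those with a finite model, and those with only infinite models. Tobies [16] proved that satisfiability in the DL SHIQ is ExpTime-complete. Calvanese [1] treated finite satisfiability by linear inequalities. Lutz, Sattler and Tendera [7] proved that it is ExpTime-complete for ALCIQ, and Pratt-Hartmann [13] extended this to the guarded two-variable fragment with counting. These results do not tell how large the models must be when all of them are infinite.

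Nguyen's tableau procedure for SHIQ [12] suggests a precise form of this question. Each state of his tableau carries integer linear constraints, whose variables count copies of its successors. The procedure tests only whether the constraints are feasible. Solutions are chosen in the completeness proof, which builds a model by repeatedly giving fresh successors to unresolved elements. The outcome is a forest, and its growth depends on the chosen solutions. Other solutions, or witnesses shared between elements, may do much better. *What is the slowest growth that a knowledge base permits, and can it be computed from such constraints?*

In this paper we answer both questions. Growth is measured by rounds of choosing witnesses (Definition 2.1).

- Every satisfiable SHIQ knowledge base has an optimal growth $n^k\lambda^n$, with $k\in\mathbb N$ and $\lambda\ge1$ algebraic. One model attains it, and every model grows at least as fast, up to a constant factor. In particular, a model of subexponential growth can be replaced by one of polynomial growth.
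- The pair $(\lambda,k)$ is computable in exponential time, with numbers in binary. Finite satisfiability is the special case $(\lambda,k)=(1,0)$.
- Every such pair occurs already in ALCIQ, which is SHIQ without role axioms.
- Without transitivity axioms, the optimal growth of balls around the named elements is also $n^k\lambda^n$ if $\lambda>1$. If $\lambda=1$, it lies between $n^k$ and $n^{k+1}$, and it can be $n^{3/2}$.

We know of no earlier study of this problem. The closest work is the one on finite models cited above, from which we take the idea of counting local neighborhoods and matching their edges. Gogacz et al. [3] go between finite and infinite models in a different way, by requiring a designated part of the model to be finite.

Our method replaces the balance equations of finite model reasoning by inequalities between consecutive rounds. These have the shape of von Neumann's model of an expanding economy [11] with time reversed. Ye [17] showed how to approximate the growth factor of that model in polynomial time. To obtain $\lambda$ exactly, together with $k$, we use linear programs over rational functions, as in [4], and expansions in a discount factor, as in [10]. A similar dichotomy between polynomial and exponential behavior is known for vector addition systems with states [18].

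Section 2 fixes notation and solves a growth problem for linear inequalities. Section 3 presents our procedure, with examples, and states the results. Section 4 contains their proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and Growth of Models

A *role* is a role name $r$ or its inverse $r^-$. An RBox $\mathcal R$ consists of role inclusions and transitivity axioms. We write $\sqsubseteq_{\mathcal R}$ for the least preorder that contains the inclusions and is compatible with inversion. A role is *transitive* if it or its inverse is declared so, and *simple* if it has no transitive subrole.

Concepts are in negation normal form. They are built from $\top$, $\bot$, concept names and negated concept names by $\sqcap$, $\sqcup$, $\exists R.C$, $\forall R.C$, ${\ge}m\,S.C$ and ${\le}m\,S.C$, where $S$ is simple. We read ${\ge}0\,S.C$ as $\top$, and write $\overline C$ for the negation normal form of $\neg C$.

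A knowledge base is a triple $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$. The TBox $\mathcal T$ is a finite set of concepts that must hold everywhere, with $C\sqsubseteq C'$ standing for $\overline C\sqcup C'$. The ABox $\mathcal A$ is a nonempty finite set of assertions $a:C$, $R(a,b)$ and $a\not\doteq b$. The semantics is the usual one [12, Section 2.1], without the unique name assumption. Only names occurring in $KB$ are considered. The size of $KB$, with numbers in binary, is denoted by $N$.

Let $\mathrm{cl}$ be the least set that contains the concepts of $KB$ and is closed under subconcepts, under $C\mapsto\overline C$, and under $\forall S.C\mapsto\forall R.C$ for $R\sqsubseteq_{\mathcal R}S$. It has $O(N^2)$ members. A *requirement* is a member of $\mathrm{cl}$ of the form ${\ge}m\,R.C$ or $\exists R.C$. Its *number* is $m$ or $1$, respectively. A *witness* of it for $x$ is an $R$-successor of $x$ that satisfies $C$.

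**Definition 2.1.** A *layered model* of $KB$ is a model with a chain $\Delta_0\subseteq\Delta_1\subseteq\cdots$ of finite subsets of its domain such that:

- $\Delta_0$ contains the named elements;
- if $x\in\Delta_n$ satisfies a requirement with number $m$, then $\Delta_{n+1}$ contains $m$ witnesses of it for $x$.

We say that $KB$ has *growth type* $(\lambda,k)$ if some layered model has $|\Delta_n|=O(n^k\lambda^n)$ and every layered model has $|\Delta_n|=\Omega(n^k\lambda^n)$.

Throughout, $\Omega$ refers to all sufficiently large $n$, and constants may depend on the model and its layers. Pairs $(\lambda,k)$ are ordered lexicographically. Every model can be layered by choosing witnesses recursively.

Two elements of a model are *adjacent* if some role relates them. Let $\mathrm{Ball}_n$ be the set of elements at distance at most $n$ from a named element. If all balls are finite, they form a chain as in Definition 2.1.

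### 2.2 A Linear Growth Problem for Description Logics

A *system* is a pair $(A,B)$ of nonnegative integer matrices of the same shape, with at least one column, such that $B$ has no zero row. A *trajectory* is a sequence of nonnegative real vectors with

$$X_n\le X_{n+1}\quad\text{and}\quad AX_n\le BX_{n+1}\qquad(n\ge0).$$

It *uses* a column $\sigma$ if $X_n(\sigma)>0$ for some $n$. We write $\|X\|$ for the sum of the entries of $X$, and $\mathbf 1$ for an all-ones vector.

We rely on three standard facts.

- A rational linear program can be solved in polynomial time, with a basis that is both primal and dual feasible when an optimum exists [9, 15].
- Integer polynomials can be factored in polynomial time [5].
- Distinct roots of a nonzero integer polynomial with degree and coefficient length at most $L$ differ by at least $2^{-\mathrm{poly}(L)}$ [8].

**Lemma 2.2.** *For every system there are a real algebraic number $\lambda\ge1$, an integer $k\ge0$ and a column $\sigma^*$, called critical, such that:*

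1. *every trajectory that uses $\sigma^*$ has $\|X_n\|=\Omega(n^k\lambda^n)$;*
2. *some integer trajectory with $X_0\ge\mathbf 1$ has $\|X_n\|=O(n^k\lambda^n)$.*

*They can be computed in polynomial time, with $\lambda$ given by its minimal polynomial and an isolating interval.*

*Proof.* Append the rows of the identity matrix to both $A$ and $B$. Monotonicity is then part of the condition $AX_n\le BX_{n+1}$. For $z\ge0$, put $M=M(z)=B-zA$ and consider the dual linear programs

$$v(z)=\min\{\mathbf 1^Tx\mid Mx\ge\mathbf 1,\ x\ge0\}=\max\{y^T\mathbf 1\mid y^TM\le\mathbf 1^T,\ y\ge0\}.$$

The first program is feasible iff $Mx>0$ for some $x\ge0$. This condition is open in $z$ and is preserved when $z$ decreases. It holds at $0$, and the identity rows make it fail at $1$. Hence it holds exactly on an interval $[0,\rho)$ with $0<\rho\le1$. Moreover, $v(z)\to\infty$ as $z\uparrow\rho$, since otherwise optimal solutions would have a limit point feasible at $\rho$.

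Let $\mathcal P\subseteq\mathbb Z[z]$ be the set of nonzero minors of

$$\begin{pmatrix}M&-I&\mathbf 1\\ \mathbf 1^T&0&0\end{pmatrix}.$$

Choose $z_0\in[0,\rho)$ so that no member of $\mathcal P$ has a root in $[z_0,\rho)$. By Cramer's rule, primal and dual feasibility of a basis depend only on the signs of these minors. A basis with both properties at $z_0$ therefore has them throughout $[z_0,\rho)$. It gives optimal solutions $x(z)$ and $y(z)$ with entries in $\mathbb Q(z)$.

Thus $v$ is a rational function on this interval, with a pole at $\rho$ of some order $d\ge1$. In particular, $\rho$ is a root of the determinant of the basis. The entries of $x$ are nonnegative and sum to $v$, and so do those of $y$. Their poles at $\rho$ therefore have order at most $d$, and some entry $y_g$ has a pole of order exactly $d$. Put

$$\lambda=1/\rho,\qquad k=d-1,$$

and choose $\sigma^*$ with $B_{g\sigma^*}>0$.

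From now on we express functions of $z$ in the variable $\varepsilon=1-\lambda z$, which is positive on $[z_0,\rho)$. Let $\nabla h(n)=h(n)-h(n-1)$, and let $f(\nabla)$ denote the result of substituting $\nabla$ for $\varepsilon$ in $f$. Since $M=B-\lambda^{-1}(1-\varepsilon)A$, every vector sequence $Z_n=\lambda^nh(n)$ satisfies

$$BZ_n-AZ_{n-1}=\lambda^n\,M(\nabla)h(n).\tag{1}$$

The same holds for the transposed matrices. We also use the following observation.

> $(*)$ If a power series $f(\varepsilon)$ converges and is nonnegative for small $\varepsilon>0$, then the polynomial $f(\nabla)n^{d-1}$ is nonnegative for large $n$.

Indeed, $\nabla^dn^{d-1}=0$, so the expression is a finite sum. Either it vanishes, or its leading term comes from the first nonzero coefficient of $f$, which is positive.

*Assertion 1.* Put $q=\varepsilon^dy$ and $w_n=\lambda^nq(\nabla)n^{d-1}$. Apply $(*)$ to the entries of $q$ and of $\varepsilon^d\mathbf 1^T-q^TM$. By (1), there is $n_0$ such that

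$$w_n\ge0\quad\text{and}\quad w_{n+1}^TB\le w_n^TA\qquad(n\ge n_0).$$

For every trajectory, every $j$ and every $n\ge n_0$, it follows that

$$w_{n+1}^TBX_j\le w_n^TAX_j\le w_n^TBX_{j+1}.$$

Fix $j$ with $X_j(\sigma^*)>0$. Iteration gives

$$w_{n_0+n}^TBX_j\le w_{n_0}^TBX_{j+n}.$$

The left side is $\Omega(n^k\lambda^n)$, because $q_g$ has a positive constant term and $B_{g\sigma^*}>0$. The right side is $O(\|X_{j+n}\|)$.

*Assertion 2.* Choose a real polynomial $c=\varepsilon^dc_0(\varepsilon)$ with $c_0(0)>0$ such that $p=cx$ has polynomial entries. If $\lambda=1$, choose it with rational coefficients. For small $\varepsilon>0$ we have $Mp\ge c\mathbf 1$, and the identity rows give $(1-z)p\ge c\mathbf 1$. Hence the lowest term of each entry of $p$ and of $Mp$ is $a\varepsilon^j$ with $a>0$ and $j\le d$.

Suppose $\lambda=1$. Then $1-z=\varepsilon$, so $j\le d-1$ for the entries of $p$. The entries of $Z_n=p(\nabla)n^{d-1}$ are thus rational polynomials of degree at most $k$ with positive leading coefficients. By (1) and $(*)$, $AZ_{n-1}\le BZ_n$ for large $n$. Clearing denominators and dropping an initial segment gives the required trajectory.

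Suppose $\lambda>1$. Obtain $h$ by taking partial sums $d$ times, starting from the sequence $(n+1)^{-2}$, $n\ge0$. Then

$$\nabla^jh(n)=\begin{cases}\Theta(n^{d-1-j})&\text{if }j<d,\\ (n+1)^{-2}&\text{if }j=d,\\ O(n^{-3})&\text{if }j>d.\end{cases}$$

For each entry $f$ of $p$ or $Mp$, the lowest term of $f$ therefore dominates in $f(\nabla)h(n)$. So this sequence is eventually positive, and is both $\Omega(n^{-2})$ and $O(n^k)$. Put $Z_n=\lambda^np(\nabla)h(n)$. All entries of $Z_n$ and of $BZ_n-AZ_{n-1}$ tend to infinity. Rounding every $Z_n$ up changes these entries by bounded amounts. It remains to drop an initial segment.

*Computation.* The members of $\mathcal P$ have polynomial degree and coefficient length. Apply the separation bound to products of two of them. This gives a rational $\delta>0$ of polynomial length such that any two distinct roots of members of $\mathcal P$ differ by more than $\delta$.

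Bisection with linear feasibility tests finds $z_0$ with $z_0<\rho\le z_0+\delta$. Then $\rho$ is the only such root in $[z_0,z_0+\delta]$. Compute an optimal basis at $z_0$, and obtain $y$ and $v$ as rational functions by interpolating determinants. Factoring their numerators and denominators gives the minimal polynomial of $\rho$ and the orders of the poles. ∎

## 3 Computing Growth Types for SHIQ

### 3.1 Data Structures and the Framework

A *type* is a set $t$ with $\mathcal T\subseteq t\subseteq\mathrm{cl}$ such that:

- $\bot\notin t$, and $t$ contains exactly one of $C$ and $\overline C$ for each $C\in\mathrm{cl}$;
- $t$ contains both conjuncts of each of its conjunctions and some disjunct of each of its disjunctions;
- if $\forall S.C\in t$ and $R\sqsubseteq_{\mathcal R}S$, then $\forall R.C\in t$.

Let $\Gamma$ be a set of roles closed under superroles, and let $\Gamma^-$ be the set of their inverses. A triple $\langle t,\Gamma,t'\rangle$, where $t,t'$ are types, is a *link* if both it and $\langle t',\Gamma^-,t\rangle$ satisfy the following condition: whenever $R\in\Gamma$ and $\forall R.C\in t$, we have $C\in t'$, and also $\forall R.C\in t'$ if $R$ is transitive.

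A *port* is a tuple $e=\langle t,\Gamma,t',f\rangle$ consisting of a link and a flag $f\in\{\mathsf{out},\mathsf{in},\mathsf{both}\}$. It describes an edge as seen from one end. The flag says whether this end uses the other as a witness, is used by it, or both. The *reverse* $\bar e$ has the link $\langle t',\Gamma^-,t\rangle$, with $\mathsf{out}$ and $\mathsf{in}$ exchanged. We say that $e$:

- *counts for* $(R,C)$ if $R\in\Gamma$ and $C\in t'$;
- is *active* if $f\ne\mathsf{in}$;
- is *free* if $f=\mathsf{in}$ and there is no ${\le}m\,R.C\in t$ such that $e$ counts for $(R,C)$;
- is *limited* if it is active and $\bar e$ is not free.

An element can accept any number of edges through a free port.

A *cell* is a finite set $K$ with types $t_a$ and role sets $\Gamma_{ab}$, for $a,b\in K$, such that $\Gamma_{ba}=\Gamma_{ab}^-$ and $\langle t_a,\Gamma_{ab},t_b\rangle$ is a link. We use two kinds of cells, corresponding to the simple and complex nodes of [12].

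- In a *simple* cell, $K$ has one element and the role set is empty.
- In a *complex* cell, $K$ is a partition of the individuals in which the ABox holds. That is, writing $[a]$ for the class of $a$, the assertions $a:C$, $R(a,b)$ and $a\not\doteq b$ imply $C\in t_{[a]}$, $R\in\Gamma_{[a][b]}$ and $[a]\neq[b]$, respectively.

For $a\in K$, let $i(a,R,C)$ be the number of $b\in K$ with $R\in\Gamma_{ab}$ and $C\in t_b$. Let $D$ be one plus the sum of the numbers of all requirements and at-most restrictions in $\mathrm{cl}$.

A *star* consists of a cell and natural numbers $x_{a,e}$, one for each $a\in K$ and each non-free port $e$ with first component $t_a$. They must satisfy

$$i(a,R,C)+\sum\{x_{a,e}\mid e\text{ is active and counts for }(R,C)\}\ \ge\ m\tag{2}$$

for each requirement in $t_a$ with role $R$, concept $C$ and number $m$,

$$i(a,R,C)+\sum\{x_{a,e}\mid e\text{ counts for }(R,C)\}\ \le\ m\tag{3}$$

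for each ${\le}m\,R.C\in t_a$, and

$$\sum_{a,e}x_{a,e}\le ND.\tag{4}$$

This is an integer feasibility problem of the kind used in [12]. It has coefficients in $\{0,1\}$ and at most $l=N|\mathrm{cl}|+1$ constraints. A star is *sparse* if fewer than $(l+1)^2$ of its numbers are nonzero, and *complex* if its cell is complex. For a star $\sigma$, put $\sigma(e)=\sum_ax_{a,e}$.

Let $U$ be a set of sparse stars. A star $\sigma$ is *supported by* $U$ if, for every port $e=\langle t,\Gamma,t',f\rangle$ with $\sigma(e)>0$:

- some star in $U$ has an element of type $t'$;
- if $e$ is limited, then $\tau(\bar e)>0$ for some $\tau\in U$.

We call $U$ *self-supporting* if it supports all its members. The *system of* a nonempty self-supporting set $U$ has a column for each $\sigma\in U$ and a row for each limited port $e$ occurring in $U$, with

$$A_{e\sigma}=\sigma(e),\qquad B_{e\sigma}=\sigma(\bar e).$$

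By the second support condition, $B$ has no zero row. The inequality $AX_n\le BX_{n+1}$ says that the elements present after round $n+1$ can accept the edges needed by those present after round $n$.

### 3.2 Illustrative Examples

**Example 3.1.** Let $\mathcal R=\emptyset$, $\mathcal T=\{{\ge}p\,r.\top,\ {\le}2\,r^-.\top\}$ and $\mathcal A=\{a:\forall r^-.\bot\}$, where $p\in\{2,3\}$. Creating fresh successors gives $p^n$ elements at depth $n$. In an arbitrary layered model, counting $r$-edges gives

$$p|\Delta_n|\le2(|\Delta_{n+1}|-1),$$

so no model is finite.

For $p=2$, put $a$ on level $0$ and two elements on each later level. Join every element to both elements of the next level. This model shows that the growth type is $(1,1)$.

For $p=3$, take levels of sizes $s_0=1$, $s_1=3$ and $s_{n+1}=\lceil3s_n/2\rceil$ for $n\ge1$. Distribute the edges leaving each level cyclically over the next one. The growth type is $(3/2,0)$. ∎

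**Example 3.2.** Let $\mathcal R=\emptyset$ and $\mathcal A=\{a:S\sqcap\forall r^-.\bot\}$, and let $\mathcal T$ consist of

$$\begin{gathered}{\le}1\,r^-.\top,\qquad{\le}1\,s^-.\top,\qquad S\sqsubseteq\exists r.S\sqcap\exists s.W\sqcap\forall s^-.\bot,\\ W\sqsubseteq\exists s.W\sqcup\exists u.H,\qquad H\sqsubseteq\exists r.Z\sqcap\forall r^-.\bot,\qquad Z\sqsubseteq\exists r.Z.\end{gathered}$$

An infinite $r$-path, the *spine*, starts at $a$. Each spine element starts an $s$-path through $W$, its *wire*. A wire is infinite or ends with a $u$-edge to an element of $H$, a *hub*. Each hub starts an infinite $r$-path, its *ray*.

There is no finite model. All wires may end at a single hub after one element, so the growth type is $(1,1)$. That hub has infinitely many neighbors, however. We show in Section 4.4 that the optimal growth of balls is $n^{3/2}$. ∎

### 3.3 The Rules

The procedure maintains a set $U$, which initially contains all sparse stars. It applies the following rules until neither is applicable.

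**(DEL)** If some $\sigma\in U$ is not supported by $U$, delete it.

**(CRIT)** If $U$ is self-supporting and contains a complex star, apply Lemma 2.2 to its system. Record the pair $(\lambda,k)$ and delete the critical star.

*Explanation.* Some model achieves the recorded growth. A model built from $U$ that grows more slowly must avoid the critical star, so the search can continue without it. This spares us from examining the doubly exponentially many sets of stars. ∎

The procedure returns the least recorded pair, or "unsatisfiable" if no pair was recorded.

### 3.4 Properties of Growth Types

**Lemma 3.3 (Complexity).** *The procedure runs in time $2^{\mathrm{poly}(N)}$.*

**Theorem 3.4 (Correctness).** *The procedure returns a pair iff $KB$ is satisfiable. In that case $KB$ has a growth type, and it is the returned pair.*

**Corollary 3.5.**

1. *$KB$ has a finite model iff it has growth type $(1,0)$.*
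2. *If some layered model has $\liminf_n|\Delta_n|^{1/n}=1$, then some layered model has polynomial growth.*
3. *Deciding whether a SHIQ knowledge base has a layered model of polynomial growth is ExpTime-complete.*

**Theorem 3.6 (Balls).** *Let $KB$ have growth type $(\lambda,k)$ and no transitivity axioms.*

1. *Every model has $|\mathrm{Ball}_n|=\Omega(n^k\lambda^n)$, where infinite values are allowed.*
2. *Some model has $|\mathrm{Ball}_n|=O(n^k\lambda^n)$ if $\lambda>1$, and $|\mathrm{Ball}_n|=O(n^{k+1})$ if $\lambda=1$.*
3. *For Example 3.2, every model has $|\mathrm{Ball}_n|=\Omega(n^{3/2})$, and some model has $|\mathrm{Ball}_n|=O(n^{3/2})$.*

**Theorem 3.7 (Realization).** *For every real algebraic number $\lambda\ge1$ and every $k\in\mathbb N$, some ALCIQ knowledge base has growth type $(\lambda,k)$.*

## 4 Proofs

### 4.1 Complexity

*Proof of Lemma 3.3.* There are $2^{\mathrm{poly}(N)}$ types, ports and cells. A sparse star is described by a cell and polynomially many variables with their values, each at most $ND=2^{O(N)}$. Hence all sparse stars can be listed in time $2^{\mathrm{poly}(N)}$.

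Each rule application deletes a star. Each system considered has size $2^{\mathrm{poly}(N)}$, and Lemma 2.2 handles it in time polynomial in that size. ∎

### 4.2 The Lower Bound

The next lemma uses the exchange argument of Eisenbrand and Shmonin [2].

**Lemma 4.1.** *The vector $x$ of any star is a convex combination of vectors of sparse stars that have the same cell and vanish wherever $x$ does.*

*Proof.* Let $F$ be the set of nonnegative integer vectors that vanish wherever $x$ does and give the same left sides in (2)–(4) as $x$. By (4), $F$ is finite.

Suppose $x'\in F$ has at least $s=(l+1)^2$ nonzero coordinates, and fix $s$ of them. The indicator vectors of their $2^s$ subsets have at most

$$(s+1)^l\le2^{l(l+2)}<2^s$$

images under the constraint matrix. So two distinct indicator vectors $u,u'$ have the same image. Then $x'$ is the midpoint of the vectors $x'\pm(u-u')\in F$. Hence all extreme points of the convex hull of $F$ are sparse. ∎

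**Lemma 4.2.** *For every layered model of $KB$, the procedure records a pair $(\lambda,k)$ such that $|\Delta_n|=\Omega(n^k\lambda^n)$.*

*Proof.* Let $\Delta=\bigcup_n\Delta_n$. For $x,y\in\Delta$, let $t(x)$ be the set of concepts of $\mathrm{cl}$ true at $x$, and let $\Gamma(x,y)$ be the set of roles relating $x$ to $y$. Then $\langle t(x),\Gamma(x,y),t(y)\rangle$ is a link.

For $x\in\Delta$, take the least $n$ with $x\in\Delta_n$. For each requirement in $t(x)$, choose the required number of witnesses in $\Delta_{n+1}$. Let $W(x)$ be the set of all chosen elements.

An *arc* is a pair $(x,y)\in\Delta^2$, not both named, such that $y\in W(x)$ or $x\in W(y)$. Its port has the above link. The flag is $\mathsf{out}$ if only the first membership holds, $\mathsf{in}$ if only the second holds, and $\mathsf{both}$ otherwise. Reversing an arc reverses its port.

The named elements, with the roles between them, form a complex cell. Every other element of $\Delta$ forms a simple cell. For an element $a$ and a non-free port $e$, let $x_{a,e}$ be the number of arcs from $a$ with port $e$. This turns every cell into a star:

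- Condition (2) holds by the choice of $W$.
- Condition (3) holds because its left side counts distinct $R$-successors satisfying $C$.
- Each counted arc leads to a chosen witness or to a successor counted by an at-most restriction in $t(a)$. So $a$ has at most $D$ such arcs, which gives (4).

Decompose each of these stars by Lemma 4.1. Let $V$ be the set of sparse stars that receive a positive weight. It contains a complex star. It is also self-supporting: each port occurring in $V$ comes from an arc, and the decomposition of the star at the other end of that arc provides the support.

Let $X_n(\sigma)$ be the total weight of $\sigma$ over the cells contained in $\Delta_n$. Then $X_n\le X_{n+1}$ and $\|X_n\|\le|\Delta_n|$. For a non-free port $e$, the sum $\sum_\sigma\sigma(e)X_n(\sigma)$ is the number of arcs with port $e$ that start in $\Delta_n$. If $e$ is limited, these arcs end in $\Delta_{n+1}$, and reversing them gives

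$$\sum_\sigma\sigma(e)X_n(\sigma)\le\sum_\sigma\sigma(\bar e)X_{n+1}(\sigma).\tag{5}$$

While $V\subseteq U$, the procedure cannot stop, and (DEL) cannot delete a member of $V$. So some member of $V$ is deleted, and the first one is deleted by (CRIT). By (5), $(X_n)$ is a trajectory of the system considered at that step, and it uses the critical column. Lemma 2.2(1) gives the bound. ∎

### 4.3 The Upper Bound

We use a version of the standard lemma on model graphs (cf. [12, Section 4.3]).

**Lemma 4.3.** *Let $\Delta$ be a nonempty set with types $t(x)$ and role sets $\Gamma(x,y)$, such that $\Gamma(y,x)=\Gamma(x,y)^-$ and all triples $\langle t(x),\Gamma(x,y),t(y)\rangle$ are links. Suppose that each requirement and each at-most restriction in $t(x)$, with role $R$ and concept $C$, is met by the number of $y$ with $R\in\Gamma(x,y)$ and $C\in t(y)$.*

*Then there is a model of $\mathcal R$ and $\mathcal T$ on $\Delta$ in which each $x$ satisfies exactly the concepts of $\mathrm{cl}$ that lie in $t(x)$. Each role $R$ contains $E(R)=\{(x,y)\mid R\in\Gamma(x,y)\}$, and equals it if $R$ is simple.*

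*Proof.* Interpret concept names according to the types. Interpret $S$ as the union of $E(S)$ and the transitive closures of $E(R)$ for all transitive $R\sqsubseteq_{\mathcal R}S$. This respects inverses, satisfies $\mathcal R$, and adds no pairs to simple roles.

We show by induction on nesting depth, with literals of depth zero, that $C\in t(x)$ implies that $x$ satisfies $C$. The converse follows by applying this to $\overline C$, which has the same depth. The Boolean cases and the counting cases follow directly from the assumptions.

For $\forall S.C\in t(x)$, pairs in $E(S)$ are covered by the link condition. If $R\sqsubseteq_{\mathcal R}S$ is transitive, then $\forall R.C\in t(x)$. This concept propagates along every $E(R)$-path from $x$, so $C$ belongs to the type at the end of the path. ∎

**Lemma 4.4.** *Let $U$ be self-supporting and contain a complex star. Let $(X_n)$ be an integer trajectory of its system with $X_0\ge\mathbf 1$. Then $KB$ has a layered model with domain $\bigcup_n\Delta_n$ and $|\Delta_n|=O(\|X_n\|)$.*

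*Proof.* We construct the model in three steps.

1. Take a left side and a right side. On each side, for every $n$ and $\sigma\in U$, create $X_n(\sigma)-X_{n-1}(\sigma)$ copies of $\sigma$, where $X_{-1}=0$. Call them *nodes of level $n$*. Give each element $a$ of a node $x_{a,e}$ half-edges with port $e$.

2. For each port $e$ such that neither $e$ nor $\bar e$ is free, list the left $e$-half-edges and the right $\bar e$-half-edges in order of level. Join the $i$-th members of the two lists whenever both exist. Since $AX_n\le BX_{n+1}$, every half-edge of level $n$ with a limited port, on either side, gets a partner of level at most $n+1$.

   Each remaining active half-edge has a port $\langle t,\Gamma,t',\mathsf{out}\rangle$ with a free reverse. Attach it to an element of type $t'$ on level $0$ of the other side. Such an element exists because $U$ is self-supporting and $X_0\ge\mathbf 1$. Discard the half-edges that are still unmatched. None of them is active.

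3. By (4), two nodes are joined by at most $\mu=2ND$ edges. Replace each node $u$ by copies $(u,j)$, for $j\in\mathbb Z_\mu$, of the same level. Number the edges between a left node $u$ and a right node $u'$ by $c=0,1,\dots$. Replace edge $c$ by edges between the corresponding elements of $(u,j)$ and $(u',j+c)$, for all $j$.

After step 3, each element has the same number of edges with each port as before. No edge lies within a node, and two nodes share at most one edge. Define $\Gamma(x,y)$ by the cell inside a node, by the port along an edge, and as empty otherwise.

By (2), every requirement of an element of level $n$ is met by distinct elements of level at most $n+1$. Every edge at an element either uses one of its half-edges or has a free port there. So (3) ensures the at-most restrictions, and Lemma 4.3 applies.

Interpret the individuals in one complex node of level $0$, and let $\Delta_n$ consist of the elements of level at most $n$. The requirements true at an element are exactly those in its type. Hence this is a layered model, and $|\Delta_n|\le2\mu N\|X_n\|$. ∎

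*Proof of Theorem 3.4.* By Lemmas 2.2(2) and 4.4, every recorded pair $(\lambda,k)$ gives a layered model of growth $O(n^k\lambda^n)$. By Lemma 4.2, a pair is recorded whenever a model exists, and the least recorded pair gives a lower bound for every layered model. ∎

*Proof of Corollary 3.5.* A finite model can be layered by a constant chain, which forces the type $(1,0)$. Conversely, for that type the model of Lemma 4.4 is finite. The hypothesis of the second assertion forces $\lambda=1$.

The third problem asks whether the procedure returns a pair with $\lambda=1$, so it is in ExpTime. It is ExpTime-hard because ALC knowledge bases have the finite model property and an ExpTime-hard satisfiability problem [14]. ∎

### 4.4 Growth of Balls

*Proof of Theorem 3.6.*

*Assertion 1.* Either the balls are eventually infinite, or they make the model a layered model.

*Assertion 2.* Take the set $U$ and the integer trajectory $(X_n)$ belonging to the least recorded pair. Repeat the construction of Lemma 4.4, but create $X_n(\sigma)$ copies of $\sigma$ on level $n$ of each side. Join the half-edges as follows.

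- Half-edges with flag $\mathsf{both}$ are joined as before. This is possible because the partial sums of $(X_n)$ also form a trajectory. The ports at both ends are limited, so the levels of the ends differ by at most one.
- Limited $\mathsf{out}$-half-edges of level $n$ are joined injectively to reverse half-edges of level $n+1$ on the other side. This uses $AX_n\le BX_{n+1}$.
- A half-edge with a free reverse is attached to a suitable element of its own level on the other side. This uses $X_n\ge\mathbf 1$.

All roles are simple, so Lemma 4.3 adds no pairs. Adjacent elements therefore differ in level by at most one, and

$$|\mathrm{Ball}_n|=O(\|X_0\|+\dots+\|X_n\|).$$

This gives both bounds.

*Assertion 3.* Consider a model in which all balls are finite. Choose a spine, wires and rays, ending each wire as soon as it has a $u$-edge to a hub. The roles $r$ and $s$ are injective, and these paths start at elements without a predecessor for the respective role. Hence no path repeats an element, different wires are disjoint, and different rays are disjoint. Call the distance from $a$ the *depth*. The spine is infinite, so it contains an element of every depth.

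Let $L=\lceil\sqrt n\,\rceil$, and let $h$ be the number of hubs in $\mathrm{Ball}_{2n}$. Each of their rays has at least $n$ elements in $\mathrm{Ball}_{3n}$. If $h\ge\sqrt n/10$, then $|\mathrm{Ball}_{3n}|\ge n^{3/2}/10$.

Otherwise, at most $(2L+1)h\le n/2$ of the numbers $j\in\{1,\dots,n\}$ lie within $L$ of the depth of one of these hubs. For every other $j$, take a spine element of depth $j$. Its wire has at least $L$ elements, since a shorter wire would end at a hub of depth within $L$ of $j$. The first $L$ elements of these wires lie in $\mathrm{Ball}_{2n}$, so $|\mathrm{Ball}_{3n}|\ge nL/2$.

For the upper bound, put the $j$-th spine element on level $j$. For each $i\ge1$, put a hub on level $i^2+2$. Let wires and rays climb one level per step. The wire of the $j$-th spine element ends at hub $i$, where $i\ge1$ is least with $i^2\ge j$. The levels up to $n$ meet $O(n)$ wires of length $O(\sqrt n)$ and $O(\sqrt n)$ rays. They contain $O(n^{3/2})$ elements, among them all of $\mathrm{Ball}_n$. ∎

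### 4.5 Realization

*Proof of Theorem 3.7.*

*Case $\lambda=1$.* Take concept names $T_0,\dots,T_k$, declared pairwise disjoint, the assertion $a:T_0\sqcap\forall r^-.\bot$, and the axioms

$${\le}1\,r^-.\top,\qquad T_j\sqsubseteq\exists r.T_{j+1}\ \ (0\le j<k),\qquad T_j\sqsubseteq\exists r.T_j\ \ (1\le j\le k).$$

In a layered model, the witnesses for these axioms, chosen starting from $a$, form a tree. It has $\sum_{j\le k}\binom nj=\Theta(n^k)$ elements up to depth $n$, all in $\Delta_n$. This tree is itself a model, so the growth type is $(1,k)$.

*Case $\lambda>1$.* We first find positive integer square matrices $A,B$ and positive real vectors $\xi,\eta$ with

$$A\xi=\lambda B\xi,\qquad\eta^TA=\lambda\eta^TB.\tag{6}$$

The idea of enclosing an eigenvector in a rational cone comes from Lind [6]. Here we apply it on both sides.

Let $F$ be the companion matrix of the monic minimal polynomial of $\lambda$ over $\mathbb Q$. Since $\lambda$ is a simple eigenvalue, it has real right and left eigenvectors $x,y$ with $y^Tx=1$.

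There are bases whose members are arbitrarily close to $x$ and have average $x$. To obtain one, add to $x$ the vertices of a small simplex centered at $0$ in a hyperplane complementary to $x$. After a small perturbation the basis is rational, and $x$ is still a combination of its members with positive coefficients. Let $Q$ have such a basis as its columns, and let $Q'$ have such a basis for $y$ as its rows.

The entries of $B=Q'Q$ are close to $1$, and those of $A=Q'FQ$ are close to $\lambda$. So both matrices are positive. The vectors $\xi=Q^{-1}x$ and $\eta^T=y^T(Q')^{-1}$ are positive and satisfy (6). Multiply $A$ and $B$ by a common denominator.

Now let $(A',B')$ be the system on vectors $X=(X^0,\dots,X^k)$ given by

$$A(X^j_n+X^{j-1}_n)\le BX^j_{n+1}\qquad(0\le j\le k),\tag{7}$$

where $X_n^{-1}=0$. Introduce a role $r_g$ for each row $g$ of this system. For each column $\sigma$, introduce a concept name $P_\sigma$ and an assertion $a_\sigma:P_\sigma$. The TBox says that the $P_\sigma$ partition the domain and that, for all $g$ and $\sigma$,

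$$P_\sigma\sqsubseteq({\ge}A'_{g\sigma}\,r_g.\top)\sqcap({\le}B'_{g\sigma}\,r_g^-.\top).$$

In a layered model, let $X_n(\sigma)$ be the number of instances of $P_\sigma$ in $\Delta_n$. Counting the $r_g$-edges from $\Delta_n$ to $\Delta_{n+1}$ gives (7). By (6), the numbers $\pi^j_n=\eta^TBX^j_n$ satisfy

$$\pi^j_{n+1}\ge\lambda(\pi^j_n+\pi^{j-1}_n).$$

The ABox ensures that $c=\min_{0\le j\le k}\pi^j_0$ is positive. By induction, $\pi^j_n\ge c\binom nj\lambda^n$. Hence $|\Delta_n|=\Omega(n^k\lambda^n)$.

Conversely, $X^j_n=\binom{n+k}{j}\lambda^n\xi$ satisfies (7) with equality. It is a trajectory of growth $O(n^k\lambda^n)$ that uses every column. So the pair that Lemma 2.2 assigns to $(A',B')$ is at most $(\lambda,k)$. By the same lemma, there is an integer trajectory $(Y_n)$ with $Y_0\ge\mathbf 1$ and $\|Y_n\|=O(n^k\lambda^n)$.

Put $Y_n(\sigma)$ instances of $P_\sigma$ on level $n$. Since $A'Y_n\le B'Y_{n+1}$, the required $r_g$-edges can be sent from each level to the next within the permitted in-degrees, possibly with parallel edges. Their multiplicity is bounded, so the copying in step 3 of the proof of Lemma 4.4 removes them at the cost of a constant factor. Interpret the individuals on level $0$. The balls of the resulting model have size $O(n^k\lambda^n)$ and serve as its layers. ∎

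## 5 Concluding Remarks

We have shown that the optimal growth functions of layered models of SHIQ knowledge bases are exactly the functions $n^k\lambda^n$, with $k\in\mathbb N$ and $\lambda\ge1$ real algebraic. Finding the optimum takes exponential time, as does deciding satisfiability. Two features of the method are responsible for this bound:

- Only sparse solutions of the integer constraints are needed, because the lower bound tolerates fractional mixtures of them. This allows numbers in binary.
- One dual solution both proves a lower bound and identifies a star that can be discarded. So a single decreasing chain of sets of stars suffices.

Some questions remain open. For balls in the case $\lambda=1$, our general bounds differ by a factor of $n$. Example 3.2 shows that the exponent need not be an integer, and we do not know which functions occur. Our procedure also lists all sparse stars in advance. It would be useful to generate them on demand, as the tableau of [12] does with its states. Finally, the construction copies complex cells, so it does not cover nominals.

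## References

1. D. Calvanese. Finite model reasoning in description logics. In *Proc. KR*, 1996.
2. F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.
3. T. Gogacz, F. Murlak, M. Przybyłko, A. Rogova and M. Skrzypczak. Partially finite model reasoning in description logics. arXiv:2604.25549, 2026.
4. R. G. Jeroslow. Asymptotic linear programming. *Operations Research* 21, 1973.
5. A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.
6. D. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory and Dynamical Systems* 4, 1984.
7. C. Lutz, U. Sattler and L. Tendera. The complexity of finite model reasoning in description logics. *Information and Computation* 199, 2005.
8. K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal* 11, 1964.
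9. N. Megiddo. On finding primal- and dual-optimal bases. *ORSA Journal on Computing* 3, 1991.
10. B. L. Miller and A. F. Veinott. Discrete dynamic programming with a small interest rate. *Annals of Mathematical Statistics* 40, 1969.
11. J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies* 13, 1945.
12. L. A. Nguyen. ExpTime tableaux for the description logic SHIQ based on global state caching and integer linear feasibility checking. arXiv:1205.5838, 2012.
13. I. Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. *Journal of Logic and Computation* 17, 2007.
14. K. Schild. A correspondence theory for terminological logics: preliminary report. In *Proc. IJCAI*, 1991.
15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001.
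17. Y. Ye. On the von Neumann economic growth problem. *Mathematics of Operations Research* 20, 1995.
18. F. Zuleger. The polynomial complexity of vector addition systems with states. In *Proc. FoSSaCS*, 2020.
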